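\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Jitter-Free Grouping under Age of Information Constraints: At Most Two Extra Channels, and Vanishing Slack for Diverse Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many reliable channels are needed to meet integer age of information (AoI) constraints $d_1,\ldots,d_N$ when each update takes one slot and each source must transmit at a constant interval, that is, without jitter. The load $H=\sum_n 1/d_n$ gives the lower bound $\lceil H\rceil$, and the best earlier upper bound is $H+O(\ln H)$. Three results are proved. 1) A polynomial-time grouping algorithm always finds a jitter-free scheduler with at most $\lceil H\rceil+2$ channels. 2) Let $Q$ be the larger of the smallest constraint and the load that remains after all channels that can be filled with equal constraints are removed, and let $\Delta=\ln\ln Q/\ln Q$. For large $Q$, $\lceil H+O(\Delta^{1/3})\rceil$ channels suffice. If the Riemann zeta function has no zeros in a half-plane $\re s>\theta$ with $\theta<1$, then $\lceil H+O(\Delta)\rceil$ channels suffice. 3) Unconditionally, jitter-free schedulers need spare capacity of order $\Delta$ in the worst case. Under the Riemann hypothesis, the order of the required spare capacity is thus exactly $\ln\ln Q/\ln Q$.
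\end{abstract}

\section{Introduction}

Industrial control relies on many sensors that report to a fusion center over a few wireless channels. The freshness of their reports is measured by the age of information (AoI) \cite{kaul}, and a time-critical application places a hard limit $d_n$ on the age of each source $n$. Such systems favor \emph{jitter-free} schedulers, also called perfectly periodic \cite{perfect}. A sensor is told an interval, an offset and a channel once. It then needs neither a table nor further signaling, however long the cycle of the whole system is.

No scheduler can use fewer than $\lceil H\rceil$ channels, where $H=\sum_n 1/d_n$ is the load. This paper asks how closely a jitter-free scheduler can approach that bound. The difficulty is arithmetic: two sources with coprime intervals must collide, and shortening an interval to avoid a collision wastes capacity.

The closest works are \cite{wang,aion,windows}. Aion \cite{aion} attains $\lceil H\rceil$ for consecutively divisible constraints. Wang et al.\ \cite{wang} attain it, without jitter, for harmonic constraints and for certain unions of two harmonic families. They group the other sources by a heuristic and allow them jitter. In simulations this comes very close to the lower bound, but no guarantee of that kind is proved. Under the name of windows scheduling, Bar-Noy and Ladner \cite{windows} construct jitter-free schedulers with $H+O(\ln H)$ channels for arbitrary constraints. We know of no better published bound for such schedulers.

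With one channel and with jitter allowed, the problem is pinwheel scheduling. There, load at most $5/6$ is sufficient \cite{kawamura}, and so is load at most $1-C(\ln m)^3/m$ when all constraints are at least $m$ and $m$ is large \cite{fetik}. Both results use unequal intervals. Feasibility on one channel is NP-hard even at load exactly one \cite{km}, where every feasible cyclic scheduler is jitter-free.

Our contributions are the following.

\begin{itemize}
\item We give a polynomial-time sweep-and-fill algorithm (SFA). For any integer constraints, it builds a jitter-free scheduler with at most $\lceil H\rceil+2$ channels and keeps each source on one channel (Theorem~\ref{two}). Repeated harmonic grouping disposes of all composite constraints at bounded total cost. The channels of small prime constraints are then completed with sources whose constraints are large.
\item We show that the loss vanishes as the diversity $Q$ of the constraints (Definition~\ref{div}) grows. Put $\Delta=\ln\ln Q/\ln Q$. For large $Q$, $\lceil H+O(\Delta^{1/3})\rceil\le\lceil H\rceil+1$ channels suffice. If the zeta function has a zero-free half-plane $\re s>\theta$ with $\theta<1$, then $\lceil H+O(\Delta)\rceil$ suffice (Theorem~\ref{vanish}).
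\item We prove, with no hypothesis, that the order $\Delta$ cannot be lowered for any jitter-free scheduler (Theorem~\ref{lower}). The instances that show this do fit on $\lceil H\rceil$ channels when jitter is allowed.
\item For constraints drawn uniformly from $\{2,\ldots,D\}$, the model simulated in \cite{wang}, a jitter-free scheduler attains $\lceil H\rceil$ with probability tending to one as first $N$ and then $D$ tends to infinity (Corollary~\ref{random}).
\end{itemize}

Section II gives the model, and Section III formulates the problem and our grouping operation. Section IV develops two ways to group sources. SFA is presented in Section V. Diverse constraints are treated in Section VI and random constraints in Section VII. Section VIII concludes.

\section{System Model}

We use the model of \cite{wang}. Time is slotted, and $N$ sources report to a fusion center over $K$ reliable channels. A channel carries one update per slot. We write $U_n(t)=1$ if source $n$ transmits in slot $t$ and $U_n(t)=0$ otherwise, so that $\sum_n U_n(t)\le K$ for all $t$. The AoI of source $n$ starts at $A_n(1)=1$ and evolves as
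\begin{equation}
A_n(t+1)=\begin{cases}1,&U_n(t)=1,\\ A_n(t)+1,&U_n(t)=0.\end{cases}
\end{equation}
The AoI constraints are positive integers $d_1\le\cdots\le d_N$, and we require $A_n(t)\le d_n$ for all $n$ and $t$. Equivalently, source $n$ transmits in every window of $d_n$ slots.

\begin{definition}
A scheduler is \emph{jitter-free} if each source $n$ has an integer interval $l_n$ and an offset $r_n$ such that $U_n(t)=1$ exactly when $t\equiv r_n\pmod{l_n}$. It is \emph{fixed-channel} if each source always uses the same channel.
\end{definition}

A jitter-free scheduler meets the constraints exactly when $l_n\le d_n$ for all $n$. Our constructions are fixed-channel, while our lower bound also covers sources that hop between channels.

\section{Problem Formulation and Analysis}

We consider the problem
\begin{equation}\label{problem}
\begin{split}
K_J^\star=\min_{\bm l,\bm r}\ &\max_t\ \bigl|\{n: t\equiv r_n \ (\mathrm{mod}\ l_n)\}\bigr|,\\
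\text{s.t. }&l_n\in\{1,\ldots,d_n\},\quad n=1,\ldots,N.
\end{split}
\end{equation}
Let $K^\star$ be the optimum when jitter is allowed. Counting transmissions gives $\lceil H\rceil\le K^\star\le K_J^\star$. The first inequality is strict for $\bm d=[2,3,6]$. Indeed, on one channel the first source must take both neighbors of any slot given to the third, and the second source then misses three consecutive slots.

We call $\lceil H\rceil-H$ the \emph{slack} of the instance. Let $o_d$ be the number of sources with constraint $d$. Any $d$ of them fill a channel exactly, so a large load alone does not make an instance diverse. We therefore use the following measure.

\begin{definition}\label{div}
The \emph{residual load} is $R=\sum_d (o_d \bmod d)/d$, and the \emph{diversity} is $Q=\max\{R,d_1\}$. For $Q\ge3$ we put $\Delta=\ln\ln Q/\ln Q$.
\end{definition}

All our schedulers are built from one operation, which also underlies tree schedules \cite{windows,perfect} and the harmonic scheduler of \cite{wang}. In intermediate steps, a constraint may be any real number that is at least $1$. The load of a set of sources is the sum of the reciprocals of their constraints.

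\begin{definition}
A \emph{merge} replaces $k\ge0$ sources, each with constraint at least $kq$, by one virtual source with constraint $q\ge1$. Its \emph{cost} is the resulting increase in load, which is nonnegative.
\end{definition}

A merge with $k=1$ \emph{tightens} a constraint, and a merge with $k=0$ adds an idle source. Merging $k$ sources with constraint exactly $kq$ costs nothing.

\begin{lemma}\label{lift}
Suppose that merges of total cost $c$ leave only constraints in $\{1,2,4,8,\ldots\}$. Then the original sources have a fixed-channel jitter-free scheduler with $\lceil H+c\rceil$ channels.
\end{lemma}

\begin{proof}
Merge pairs of equal constraints larger than $1$, at no cost, for as long as possible. The constraints larger than $1$ are now distinct powers of two, so their load is less than $1$. Among these sources, repeatedly merge the two largest constraints $a\ge b$ into $b/2$. The new constraint is again a largest one among them, and the process ends with at most one source.

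Now $\lceil H+c\rceil$ sources remain in all. Give each its own channel and interval $1$, and undo the merges in reverse order. If a virtual source has interval $l\le q$ and offset $r$, its $k$ members receive interval $kl\le kq$ and offsets $r,r+l,\ldots,r+(k-1)l$ on the same channel.
\end{proof}

It thus suffices to find merges of small total cost.

\section{Schedulers Based on Harmonic Merging}

\subsection{Sweeping}

Let $d\ge2$ be an integer with least prime factor $p$. To \emph{sweep} $d$, we merge as many $p$-tuples of sources with constraint $d$ as possible into sources with constraint $d/p$, and we tighten the others to $d-1$. At most $p-1$ sources are tightened, so the cost is at most
\begin{equation}\label{step}
\frac{p-1}{d(d-1)}.
\end{equation}
Values are always swept in decreasing order, each at most once. Sources that have been set aside take no part.

\begin{lemma}\label{sweep}
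The costs of sweeping satisfy the following.
\begin{enumerate}
\item[(a)] All composite values together cost at most $\frac12\ln2$. Those larger than $x$ cost $O(x^{-1/2})$.
\item[(b)] A prime $p$ costs at most $1/p$.
\item[(c)] Let $X\ge2$ be an integer. If the sources with constraints in $(X,2X]$ have load $F$ just before $2X$ is swept, then the primes in $(X,2X]$ cost at most $(F+\frac12)/X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The even values $d\ge4$ cost at most $\sum_{k\ge2}\frac1{2k(2k-1)}=\ln2-\frac12$. An odd composite is $d=pm$ with $m\ge p$ odd, and then \eqref{step} is at most $1/(pm^2)$. The sum of $1/m^2$ over odd $m\ge p$ is at most $\frac1{2(p-1)}$. Hence the odd composites cost at most
\[
\frac12\sum_{n\ge3,\ n\text{ odd}}\frac1{n(n-1)}=\frac{1-\ln2}{2}.
\]
The two bounds add up to $\frac12\ln 2$. The second claim follows from $p\le\sqrt d$.

(b) This is \eqref{step} with $d=p$.

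(c) Merging a tuple in $(X,2X]$ produces a constraint at most $X$. A prime $p$ in this block therefore gains sources only from $p+1$. It gains at most one, because $p+1$ is even. If $p$ starts with $n_p$ sources, the primes cost at most
\[
\sum_{X<p\le2X}\frac{n_p+1}{p(p-1)}\le\frac FX+\frac1{2X}.\qedhere
\]
\end{proof}

So only the primes can make the cost unbounded.

\subsection{Filling}

Tightening at a prime $p$ can be avoided by adding placeholders with constraint $p$ until the number of sources is a multiple of $p$. We call such placeholders \emph{vacancies}. A set of sources \emph{fits into} vacancies $q_1,\ldots,q_j$ if merges can turn it into exactly $j$ sources with these constraints.

The next lemma combines the folding of \cite{bamboo,kawamura} with a telescoping estimate of the kind used for rate-monotonic partitioning in \cite{burchard}.

\begin{lemma}\label{fill}
Sources with load $F$ and constraints at least $y\ge1$ fit into vacancies $q_1,\ldots,q_j\ge q\ge1$ whenever
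\begin{equation}\label{fit}
\sum_{i=1}^j\frac1{q_i}\ \ge\ F+\frac{j+1}{y}+\frac{\ln2}{q}.
\end{equation}
\end{lemma}

\begin{proof}
While two constraints exceed $2y$, merge the two largest, $a\ge b$, into $b/2$ at cost $1/b-1/a$. If one constraint $a>2y$ is left, tighten it to $2y$. These costs are the lengths of non-overlapping subintervals of $[0,1/(2y)]$. So the load is now at most $F+1/(2y)$, and all constraints lie in $[y,2y]$.

For $i=1,\ldots,j$, let $a_i$ be the smallest remaining constraint. Merge the $\lfloor a_i/q_i\rfloor$ remaining sources with the smallest constraints into vacancy $i$, or all of them if fewer remain. Suppose that some source is left at the end, and let $a_{j+1}$ be the smallest constraint left. Then vacancy $i$ has received load at least
\[
\frac{a_i/q_i-1}{a_{i+1}}\ \ge\ \frac1{q_i}-\frac1q\ln\frac{a_{i+1}}{a_i}-\frac1y .
\]
Since $a_{j+1}/a_1\le2$, summing gives $F+\frac1{2y}\ge\sum_i\frac1{q_i}-\frac{\ln2}q-\frac jy$. This contradicts \eqref{fit}.
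\end{proof}

\begin{lemma}\label{dump}
Let $2/y\le\varepsilon\le1$. Sources with constraints at least $y$ and load $F\le\varepsilon^2y$ can be merged into sources whose constraints are powers of two, at cost at most $18\varepsilon$.
\end{lemma}

\begin{proof}
Let $q$ be the power of two in $(\frac1{2\varepsilon},\frac1\varepsilon]$, and take $j=\lceil qF\rceil+8$ vacancies with constraint $q$. Then $(j+1)/y\le q\varepsilon^2+10/y\le6\varepsilon\le6/q$, so \eqref{fit} holds. The cost is $j/q-F\le9/q\le18\varepsilon$.
\end{proof}

\section{Sweep-and-Fill Algorithm}

SFA, shown in Algorithm~\ref{sfa}, chooses a threshold $x$ and treats three ranges of primes differently. Primes up to $x$ receive vacancies, which are filled from a reserve of sources with constraints above $x^2$. Primes between $x$ and about $x^2$ are swept, and their reciprocals have a bounded sum. Larger primes are also swept, and the choice of $x$ ensures that they carry little load.

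\begin{algorithm}[t]
\caption{Sweep-and-Fill Algorithm (SFA)}\label{sfa}
\begin{algorithmic}[1]
\REQUIRE AoI constraints $\bm d$.
\ENSURE A jitter-free scheduler on $K=\lceil H\rceil+2$ channels.
\STATE Tighten every constraint above $100N$ to $100N$.
\STATE Find the largest integer $x\ge16$ such that the constraints above $x^2$ have load at least $x/2$.
\IF{there is no such $x$}
\STATE Sweep $d=100N,\ldots,3$.
\ELSE
\STATE Set aside sources with constraints above $x^2$, one at a time, until their load $F$ reaches $x/2$.
\FOR{$d=100N,\ldots,2$}
\STATE If $d\le x$ is prime, add the fewest vacancies with constraint $d$ that make its number of sources a multiple of $d$.
\STATE Sweep $d$.
\ENDFOR
\STATE Let $K_0$ be the number of sources with constraint $1$. Add $2(K-K_0)$ vacancies with constraint $2$.
\STATE Fit the sources set aside into all the vacancies by Lemma~\ref{fill}.
\ENDIF
\STATE Assign channels, intervals and offsets by Lemma~\ref{lift}.
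\end{algorithmic}
\end{algorithm}

We use the estimates of Rosser and Schoenfeld \cite{rs}. With $B=0.26149\ldots$ and the sum taken over primes, every $z>1$ satisfies
\begin{equation}\label{mertens}
-\frac1{2\ln^2z}<\sum_{p\le z}\frac1p-\ln\ln z-B<\frac1{\ln^2z}.
\end{equation}

\begin{thm}\label{two}
For any positive integer AoI constraints, SFA constructs in polynomial time a fixed-channel jitter-free scheduler with at most $\lceil H\rceil+2$ channels.
\end{thm}

\begin{proof}
Line 1 costs at most $0.01$. By Lemma~\ref{sweep}(a), the composite values cost less than $0.347$.

We first bound the cost of the large primes. Suppose that, after line 1, the constraints above an integer $Y$ have load at most $G$, where $(2G+3)/Y\le\frac12$. Consider the blocks $(2^iY,2^{i+1}Y]$, $i\ge0$, in decreasing order. As long as the sweep has cost less than $1$, the next block has load at most $G+1$. By Lemma~\ref{sweep}(c), the primes in the blocks treated so far then cost at most
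\begin{equation}\label{tail}
\sum_{i\ge0}\frac{G+3/2}{2^iY}=\frac{2G+3}{Y}.
\end{equation}
Together with the composites, this is still less than $1$. By induction, \eqref{tail} bounds the cost of all primes above $Y$.

\emph{Case 1: $x$ does not exist.} We may take $Y=256$ and $G=8$, so the primes above $256$ cost less than $0.075$. By \eqref{mertens}, $\sum_{3\le p\le256}1/p<1.508$. The total cost is less than
\[
0.01+0.347+0.075+1.508<2 .
\]
Only the constraints $1$ and $2$ remain, and Lemma~\ref{lift} applies.

\emph{Case 2: $x$ exists.} Since $x$ is maximal, we may take $Y=(x+1)^2$ and $G=(x+1)/2$. The primes above $Y$ cost at most $(x+4)/(x+1)^2<0.07$. By \eqref{mertens}, the primes in $(x,Y]$ cost at most
\[
\ln\frac{2\ln(x+1)}{\ln x}+\frac1{4\ln^2(x+1)}+\frac1{2\ln^2x}<0.812,
\]
because the left side decreases in $x$ and $x\ge16$. No source is tightened at a prime $p\le x$. Hence line 1 and the sweep have total cost
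\[
c<0.01+0.347+0.07+0.812<1.24 .
\]

There are at most $x/2$ primes up to $x$, so the vacancies of line 8 have load $V\le x/2\le F$. Their number is at most
\[
\sum_{p\le x}(p-1)\le\sum_{n\le x,\ n\text{ odd}}(n-1)\le\frac{x^2}4,
\]
where the term $n=9$ covers the prime $2$.

After the loop, all sources that were not set aside have constraint $1$. Hence $K_0=H-F+c+V<K$, and line 11 is well defined. Since $K-K_0<3+F$ and $F<x/2+1/256$, that line adds at most $x+6$ vacancies. All the vacancies together have load
\[
V+K-K_0=F+(K-H)-c>F+0.76 .
\]
Their number $j$ satisfies
\[
\frac{j+1}{x^2}+\frac{\ln2}2\le\frac14+\frac{x+7}{x^2}+\frac{\ln 2}{2}<0.69 .
\]
Thus \eqref{fit} holds with $y=x^2$ and $q=2$, and line 12 succeeds. The final sources have constraints $1$ and $2$ and load exactly $K$, so Lemma~\ref{lift} applies.

Finally, SFA sweeps $O(N)$ values and creates $O(N)$ vacancies, since $x^2<100N$. All numbers involved are rationals of polynomial length, so the running time is polynomial.
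\end{proof}

\section{Grouping for Diverse AoI Constraints}

SFA cannot make the cost vanish, because the primes between $x$ and $x^2$ may cost about $\ln2$. To avoid this, sources with constraints near $X$ must complete values far above $\sqrt X$. Merging $\lfloor b/a\rfloor$ sources with constraint $b$ into one source with constraint $a$ costs
\begin{equation}\label{distance}
\frac1a-\frac{\lfloor b/a\rfloor}{b}=\frac{b\bmod a}{ab}.
\end{equation}
Per source, this is the distance of \cite{wang} from a constraint $b$ to a group centered at $a$. We show that two reasonably dense sets of constraints, at well separated scales, always contain a pair at very small distance.

\subsection{Matching Constraints at Different Scales}

For $\frac12\le\theta<1$, let $\mathrm Z(\theta)$ denote the hypothesis that the Riemann zeta function $\zeta(s)$ has no zeros with $\re s>\theta$. The Riemann hypothesis is $\mathrm Z(\frac12)$. We write $f\ll g$ for $f=O(g)$, and we use three known facts.

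\begin{enumerate}
\item[(F1)] For $\frac12\le\sigma\le1$ and $|t|\ge3$ \cite[Theorem 1]{ford},
\[
|\zeta(\sigma+it)|\le76.2\,|t|^{4.45(1-\sigma)^{3/2}}(\ln|t|)^{2/3}.
\]
\item[(F2)] For $s=\sigma+it$ with $\frac12\le\sigma\le2$ \cite[Chs.\ 10, 12]{mv},
\[
\frac{\zeta'}{\zeta}(s)=\frac{-1}{s-1}+\sum_{\rho}\frac1{s-\rho}+O(\ln(|t|+4)),
\]
where $\rho$ runs over the $O(\ln(|t|+4))$ nontrivial zeros with $|\operatorname{Im}\rho-t|\le1$.
\item[(F3)] For a set $\mathcal A$ of positive integers at most $Z$ and an interval $I$ of length $T$ \cite[Theorem 9.1]{ik},
\[
\int_I\Bigl|\sum_{a\in\mathcal A}a^{it}\Bigr|^2dt\ll(T+Z)|\mathcal A|.
\]
\end{enumerate}

Let $R$ be large and put $L=\ln R$. We treat two cases together by setting
\begin{equation}\label{kappa}
\kappa=\begin{cases}(\ln L/L)^{2/3}&\text{with no hypothesis},\\ (1-\theta)/2&\text{under }\mathrm Z(\theta).\end{cases}
\end{equation}
In the second case, constants may depend on $\theta$. The next proof uses a standard device for products of Dirichlet polynomials: one factor is bounded pointwise and the other two in mean square.

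\begin{lemma}\label{match}
Let $R$ be sufficiently large, $Y\ge1$, and $L^{16/\kappa}Y\le X\le R^2$. Let $\mathcal A\subseteq(Y,2Y]$ and $\mathcal B\subseteq(X,2X]$ be sets of integers with $|\mathcal A|\ge Y/L^4$ and $|\mathcal B|\ge X/L^4$. Then some $a\in\mathcal A$ and $b\in\mathcal B$ satisfy
\begin{equation}\label{matches}
b\bmod a\le\frac{b}{YL^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $W=X/Y$ and $T=YL^2$, so that $Y\le T\le X\le R^2$. Let $f(s)=\sum_m g(m)m^{-s}$ be $\zeta(s)$ in the first case of \eqref{kappa} and $-\zeta'(s)/\zeta(s)$ in the second. In both cases $g(m)\ge0$. In the half-plane $\re s\ge1-\kappa$, the only singularity of $f$ is a simple pole at $1$ with residue $1$, and $f$ grows at most polynomially. We claim that
\begin{equation}\label{fbound}
|f(1-\kappa+it)|\ll L^{10}(1+|t|/R^2)\quad\text{for all real }t.
\end{equation}
In the first case, $\kappa^{3/2}=\ln L/L$. For $3\le|t|\le R^2$, (F1) gives the bound $O(L^{8.9+2/3})$. For $|t|=uR^2$ with $u\ge1$, this bound grows by a factor $O(u)$. For $|t|\le3$ we have $|f|\ll1/\kappa\le L$. In the second case, the pole and all zeros are at distance at least $\kappa$ from the line, so (F2) gives $|f|\ll\ln(|t|+4)$. This proves \eqref{fbound}.

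Fix a smooth function $\phi\ge0$ supported in $[0,1]$ with integral $1$. Fix also a smooth function $w\ge0$, compactly supported in $(0,\infty)$, that equals $1$ on $[\frac14,2]$. Define
\[
S=\sum_{a\in\mathcal A}\sum_{b\in\mathcal B}\sum_{m\ge1}g(m)\,w\Bigl(\frac mW\Bigr)\phi\Bigl(T\ln\frac b{am}\Bigr).
\]
If $S>0$, then some triple has $0\le\ln\frac b{am}\le\frac1T$. This gives $0\le b-am\le b/T$ and hence \eqref{matches}.

Let $S_0$ be obtained from $S$ by replacing the weighted sum $\sum_m g(m)$ with an integral over real $m>0$. Substitute $m=(b/a)e^{-u/T}$. For $u\in[0,1]$ we have $m/W\in[\frac14,2]$, and therefore
\begin{equation}\label{main}
S_0\ge|\mathcal A||\mathcal B|\,\frac{W}{4T}.
\end{equation}

Write $P_{\mathcal A}(t)=\sum_{a\in\mathcal A}a^{it}$, and define $P_{\mathcal B}$ likewise. With $\hat\phi(\xi)=\int\phi(u)e^{-i\xi u}du$, Fourier inversion gives
\begin{equation}\label{fourier}
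S-S_0=\frac1{2\pi T}\int_{\mathbb R}\hat\phi\Bigl(\frac tT\Bigr)\overline{P_{\mathcal A}(t)}P_{\mathcal B}(t)E(t)\,dt,
\end{equation}
where
\[
E(t)=\sum_mg(m)w\Bigl(\frac mW\Bigr)m^{-it}-\int_0^\infty w\Bigl(\frac zW\Bigr)z^{-it}dz .
\]
The Mellin transform $\tilde w(s)=\int_0^\infty w(z)z^{s-1}dz$ is entire and decays faster than any power in vertical strips. The sum in $E(t)$ equals
\[
\frac1{2\pi i}\int_{\re s=2}\tilde w(s)W^sf(s+it)\,ds .
\]
Move the line to $\re s=1-\kappa$. The residue at $s=1-it$ is $\tilde w(1-it)W^{1-it}$, which is exactly the integral in $E(t)$. By \eqref{fbound} and $T\le R^2$,
\[
|E(t)|\ll W^{1-\kappa}L^{10}(1+|t|/T).
\]

By (F3) and the Cauchy--Schwarz inequality, the integral of $|P_{\mathcal A}P_{\mathcal B}|$ over any interval of length $T$ is $O(\sqrt{TX|\mathcal A||\mathcal B|})$. Split \eqref{fourier} into such intervals and use the rapid decay of $\hat\phi$. Together with \eqref{main}, this yields
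\[
\frac{|S-S_0|}{S_0}\ll\frac{L^{10}}{W^{\kappa}}\sqrt{\frac{TX}{|\mathcal A||\mathcal B|}}\le\frac{L^{15}}{W^{\kappa}}\le\frac1L .
\]
Hence $S>0$ when $R$ is large.
\end{proof}

\subsection{Upper Bound on the Required Slack}

\begin{thm}\label{vanish}
There are absolute constants $C$ and $Q_0$ such that any AoI constraints with diversity $Q\ge Q_0$ have a fixed-channel jitter-free scheduler with at most
\[
\bigl\lceil H+C\Delta^{1/3}\bigr\rceil
\]
channels. If $\mathrm Z(\theta)$ holds for some $\theta<1$, then $\lceil H+C\Delta\rceil$ channels suffice, with $C$ and $Q_0$ depending on $\theta$.
\end{thm}

\begin{proof}
By Lemma~\ref{lift}, it suffices to turn all constraints into powers of two at the stated cost. To \emph{reduce} a value $d$ is to merge as many $d$-tuples with constraint $d$ as possible into sources with constraint $1$. This costs nothing and leaves load less than $1$ at $d$. The outputs of reductions and of Lemma~\ref{dump} are set aside for good. Sources that are not set aside are called \emph{active}.

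First reduce every value, so that the active load is $R$. If $R<\sqrt Q$, then $d_1=Q$, and Lemma~\ref{dump} with $y=Q$ and $\varepsilon=Q^{-1/4}$ finishes the proof. So assume $\sqrt Q\le R\le Q$. We give merges of total cost $O(\ln L/(\kappa L))$, which proves both claims by \eqref{kappa}. Let $x$ and $M$ be the powers of two with
\[
\tfrac12R^{1/4}<x\le R^{1/4},\qquad L^{16/\kappa}\le M<2L^{16/\kappa}.
\]
A \emph{block} is an interval $(X,2X]$, where $X$ is a power of two and $x\le X<R^2$. There are $O(L)$ blocks.

\emph{Step 1: Setting aside a reserve.} The values up to $R/2$ carry load less than $R/2$. We can therefore set aside a reserve of sources with constraints above $R/2$ and load $F\in[x,x+1]$. Then apply Lemma~\ref{dump}, with $\varepsilon=R^{-1/2}$, to the active sources with constraints above $R^2$.

\emph{Step 2: Sweeping light blocks.} Visit the blocks in decreasing order. On reaching $(X,2X]$, reduce its values, and sweep it if its load is then less than $X/L^3$. By Lemma~\ref{sweep}(a) and (c), all this costs $O(L^{-2})$. If every block is swept, go to Step 5.

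Otherwise stop at the first block $(X,2X]$ with load at least $X/L^3$. Each of its $X$ values has load less than $1$, so at least $X/(2L^3)$ values $b$ have load at least $1/(2L^3)$. For each such $b$, set aside a \emph{stock} of $\lceil b/(2L^3)\rceil$ sources with constraint $b$. The stocks have total load at most $X/(2L^3)+1\le X/L^3$.

\emph{Step 3: Separating the scales.} Put $X'=\max\{X/M,x\}$ and sweep all values in $(X',2X]$. This range consists of $O(\ln M)$ blocks. By \eqref{mertens}, the reciprocals of the primes in any block sum to $O(1/L)$. By Lemma~\ref{sweep}(a) and (b), this step costs
\[
O\Bigl(\frac{\ln M}{L}\Bigr)=O\Bigl(\frac{\ln L}{\kappa L}\Bigr).
\]

\emph{Step 4: Matching.} Call $b$ \emph{available} while its stock has load at least $1/(4L^3)$. Treat each integer $a\in(x,X']$ in turn, and let $(Y,2Y]$ be its block. As long as the number of active sources with constraint $a$ is not a multiple of $a$ and some available $b$ satisfies \eqref{matches}, merge $\lfloor b/a\rfloor$ sources from the stock of $b$ into one active source with constraint $a$. The stock is large enough, since this takes load at most $1/a\le1/(4L^3)$. Afterwards reduce $a$.

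Each $a$ needs fewer than $a$ merges. By \eqref{distance}, each of them costs at most $1/(aYL^2)$. So a block costs at most $L^{-2}$, and all blocks together cost $O(1/L)$.

The range $(x,X']$ contains at most $X/M$ integers, so the load drawn from the stocks is at most $X/M$. Hence at most $4L^3X/M$ values $b$ cease to be available. Since $M\ge L^{16}$, the set $\mathcal B$ of values that are still available at the end has at least $X/L^4$ elements.

In a block $(Y,2Y]\subseteq(x,X']$, let $\mathcal A$ be the set of values that still have active sources. No pair in $\mathcal A\times\mathcal B$ satisfies \eqref{matches}, and $X/Y\ge M$. Lemma~\ref{match} therefore gives $|\mathcal A|<Y/L^4$. The active load of the block is thus less than $Y/L^4$, and we apply Lemma~\ref{dump} to it with $\varepsilon=L^{-2}$. We also apply Lemma~\ref{dump} to all unused stock, with $y=X$ and $\varepsilon=1/L$. These applications cost $O(1/L)$ in total.

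\emph{Step 5: Filling the small values.} All active constraints are now integers at most $x$. For each $d\le x$, add fewer than $d$ vacancies with constraint $d$, so that reducing $d$ leaves nothing. These vacancies have load less than $x\le F$. Regard each of them as the merge of $\lceil x/d\rceil$ vacancies with constraint $d\lceil x/d\rceil\in[x,2x)$.

Add further vacancies with constraint $x$, a power of two, until the total load of the vacancies lies in $[F+2/x,F+3/x)$. Their number is $j=O(x^2)$, so $(j+1)/(R/2)\le1/x$ for large $R$. By Lemma~\ref{fill} with $y=R/2$ and $q=x$, the reserve fits into them. The cost is less than $3/x$.

All constraints are now powers of two, and the bound in Step 3 dominates the total cost.
\end{proof}

\subsection{Lower Bound on the Required Slack}

Step 3 is the only step above whose cost may exceed $O(1/L)$. Under $\mathrm Z(\theta)$, it sweeps the primes in a range of polylogarithmic ratio. We now show that every jitter-free scheduler must pay for such a range.

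\begin{thm}\label{lower}
There are AoI constraints of arbitrarily large diversity $Q$ with slack $\lceil H\rceil-H\ge\Delta/200$ for which
\[
K_J^\star>\lceil H\rceil=K^\star .
\]
\end{thm}

\begin{proof}
Let $X$ be large and $M=\lfloor(\ln X)^{1/5}\rfloor$. Let $\mathcal P$ be the set of primes $p\in(X/M,X]$ such that $mp+j$ is composite for all $1\le m,j\le M$.

The upper bound sieve \cite[Theorem 3.12]{hr} shows that, uniformly in $m,j\ge1$, the number of primes $p\le Z$ with $mp+j$ prime is $O(mjZ/\ln^2Z)$. In each of the $O(\ln M)$ dyadic intervals that cover $(X/M,X]$, the excluded primes thus have reciprocal sum $O(M^4/\ln^2X)=o(1/\ln X)$. By \eqref{mertens},
\begin{equation}\label{isolated}
\sum_{p\in\mathcal P}\frac1p=\Bigl(\frac15+o(1)\Bigr)\frac{\ln\ln X}{\ln X}.
\end{equation}

The instance has $o_p\in[p/3,2p/3]$ sources with constraint $p$ for each $p\in\mathcal P$. Adding one source raises $H$ by less than $M/X$, and the permitted range of $H$ has length more than $2$. So we can choose the $o_p$ such that, with $K=\lceil H\rceil$,
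\begin{equation}\label{slack}
\delta:=K-H=\Bigl(\frac1{100}+o(1)\Bigr)\frac{\ln\ln X}{\ln X}.
\end{equation}
Here $X/M<Q\le X$, so $\delta\ge\Delta/200$ for large $X$.

Suppose that a jitter-free scheduler meets the constraints on $K$ channels. Call $1/l_n$ the \emph{rate} of source $n$ and $1/l_n-1/d_n$ its \emph{excess}. The total rate lies in $[H,K]$, so the excesses sum to at most $\delta$. We charge excess at least $1/(4p)$ to each $p\in\mathcal P$.

If no source has interval $p$, we charge the sources with constraint $p$. Their excess is at least $o_p/(p(p-1))\ge1/(3p)$.

Otherwise, let source $n_0$ have interval $p$. Let $\mu$ be the total rate of the sources whose intervals are multiples of $p$. The other sources have total rate at least $H-\mu$, so at least $H-\mu$ of them transmit together in some slot. Their joint pattern has a period coprime to $p$. By the Chinese remainder theorem, they also transmit together in a slot used by $n_0$. Hence $K\ge H-\mu+1$, that is, $\mu\ge1-\delta$.

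The sources with constraint $p$ contribute at most $2/3$ to $\mu$. So the sources with $d_n>p$ and $p\mid l_n$ have total rate at least $1/3-\delta\ge1/4$, and we charge these. Such a source has $l_n=mp$ with $m\le M$, and $d_n$ is a prime other than $p$. The definition of $\mathcal P$ forces $d_n-l_n>M$. Its excess is therefore
\[
\frac1{l_n}\cdot\frac{d_n-l_n}{d_n}\ge\frac1{l_n}\cdot\frac MX\ge\frac1{l_n}\cdot\frac1p ,
\]
and the total charged to $p$ is at least $1/(4p)$.

Every prime in $\mathcal P$ exceeds $\sqrt X$, so at most one of them divides a given $l_n$. Each source is thus charged at most twice, and $\delta\ge\frac18\sum_{p\in\mathcal P}1/p$. This contradicts \eqref{isolated} and \eqref{slack}. Hence $K_J^\star>K$.

It remains to schedule the instance with jitter. By \cite[Theorem 1]{fetik}, there is a constant $C'$ such that, for large $m$, integer constraints that are at least $m$ and have load at most $1-C'(\ln m)^3/m$ are feasible on one channel. The constraints $Kd_n$ have load $1-\delta/K$ and minimum $m=Kd_1\le X^2$. They satisfy this condition, because $\delta d_1\ge\delta X/M$ exceeds $C'(2\ln X)^3$ for large $X$. Combining each $K$ consecutive slots of their schedule into one slot gives a $K$-channel scheduler for $\bm d$.
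\end{proof}

\subsection{Remarks}

For large $Q$, Theorem~\ref{vanish} gives $K_J^\star\in\{\lceil H\rceil,\lceil H\rceil+1\}$, and Theorem~\ref{lower} shows that the second value occurs. The first value is guaranteed once the slack is at least $C\Delta^{1/3}$. In that case our scheduler is optimal even among schedulers with jitter and channel hopping. Under $\mathrm Z(\theta)$, the worst-case slack needed for this guarantee has order exactly $\Delta$.

\section{Results for Random AoI Constraints}

The simulations in \cite{wang} draw the constraints uniformly from $\{2,\ldots,D\}$, for $D=10$ and $D=20$, and find an average gap well below one channel. For large $D$, Theorem~\ref{vanish} shows that the gap is usually zero, even without jitter.

\begin{corollary}\label{random}
Let the $N$ constraints be independent and uniform on $\{2,\ldots,D\}$. As $D\to\infty$,
\[
\limsup_{N\to\infty}\ \Pr\bigl[K_J^\star>\lceil H\rceil\bigr]=O\biggl(\Bigl(\frac{\ln\ln D}{\ln D}\Bigr)^{1/3}\biggr).
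\]
\end{corollary}

\begin{proof}
As $N$ grows, the vector $(o_d\bmod d)_{2\le d\le D}$ performs a random walk on the group $\prod_d\mathbb Z_d$. The walk is irreducible. It is aperiodic, since it can return to its start in two steps and in three. So its distribution tends to the uniform one.

Under the uniform distribution, $R$ is a sum of $D-1$ independent variables in $[0,1]$, each with mean at least $1/4$. Chebyshev's inequality gives $\Pr[R<D/8]=O(1/D)$. Moreover, $H\bmod1$ is a homomorphic image of the vector, so it is uniform on the multiples of $1/\lcm(2,\ldots,D)$. The slack is therefore below $\varepsilon$ with probability at most $\varepsilon+1/D$. Now apply Theorem~\ref{vanish} with $Q\ge D/8$.
\end{proof}

\section{Conclusion}

We have shown that jitter-free, fixed-channel scheduling under integer AoI constraints needs at most two channels beyond the load bound, and that such a scheduler can be found in polynomial time. For sufficiently diverse constraints, at most one extra channel is needed. The worst-case slack that removes this last channel lies between the orders $\Delta$ and $\Delta^{1/3}$, and it has order $\Delta$ if the zeta function has a zero-free half-plane $\re s>\theta$ with $\theta<1$. Two questions are left open. We have not shown that $K_J^\star\le\lceil H\rceil+1$ for constraints of small diversity, and we have not proved the upper bound of order $\Delta$ without a hypothesis on the zeros.

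\end{document}
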